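# Second-order approximation of entropic transport kernels across the cut locus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tenetov, Wolansky, and Kimmel approximate the kernel $\exp(-c/\varepsilon)$ of entropic optimal transport on a compact $D$-dimensional manifold by a nonnegative kernel of rank $m$. They bound the resulting error in the cost by $O(m^{-1/D}+\varepsilon\ln m)$. We improve both terms. On every closed smooth surface, for $0<\varepsilon\le1$ and for $c=d^p$ with $p\ge2$ or any other semiconcave cost, we obtain a nonnegative kernel of rank $m$ with error $O(m^{-1}+\varepsilon^{1/4}m^{-3/4})$, up to logarithmic factors. For the class of semiconcave costs and small $\varepsilon$, this is optimal up to the logarithms for every $m$, even if the factors may change sign. On closed manifolds of any dimension, and for every cost $h(d)$ with $h$ convex and increasing, factors with $m$ nonzero entries per row, but more than $m$ columns, give error $O(m^{-2/D})$ uniformly in $\varepsilon$. This rate is optimal for $d^p$, $p>1$, as $\varepsilon\to0$. The constants depend on the manifold and the cost, and the time needed to build the factors is not analyzed.

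**Key words.** optimal transport, entropy regularization, low-rank approximation, nonnegative factorization, geodesic distance, semiconcavity

**AMS subject classifications.** 65D15, 49Q22, 41A46, 65F55

## 1. Introduction

Entropic optimal transport is usually computed by Bregman projections, also called Sinkhorn iterations [4]. Almost all the work goes into multiplying vectors by the $n\times n$ matrix $\boldsymbol H=\exp(-\boldsymbol C/\varepsilon)$, where the exponential is taken entrywise. Faster methods replace this matrix by a structured one, and they fall into three groups.

The first group exploits the Euclidean quadratic cost. The kernel is then Gaussian, and Nyström approximation [2] or positive random features [18] apply. The second group modifies the kernel or the geometry, using the heat kernel [19] or an embedding into a graph of small treewidth [8].

The third group uses landmarks. Let $d$ be the geodesic distance on a compact manifold of dimension $D$, and let $c=h(d)$ with $h$ convex and increasing. Tenetov, Wolansky, and Kimmel [20] route each pair of points through $m$ landmarks and smooth the resulting minimum. They obtain nonnegative $n\times m$ factors, with $\boldsymbol R_1\boldsymbol R_2^t=\exp(-\tilde{\boldsymbol C}/\varepsilon)$. Their main estimate [20, Proposition 4] is

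$$c_{ij}-\varepsilon\ln m\le\tilde c_{ij}\le c_{ij}+A\,m^{-1/D}.\tag{1}$$

Second-order rates are known in the absence of smoothing. Wolansky [21] noted the rate $m^{-2/D}$ for Euclidean power costs, and the same rate governs max-plus approximation of semiconvex functions [1, 10].

The term $\varepsilon\ln m$ is the more serious obstacle. It allows the kernel to be wrong by a factor $m$, whereas the standard stability bound for the transport plan needs a cost error much smaller than $\varepsilon$. The difficulty comes from the cut locus, where several geodesics compete, a sum no longer behaves like its largest term, and the kernel is not differentiable. On a general surface, the best way we know to reach relative accuracy $\tau$ with earlier methods is piecewise constant approximation, which has rank of order $(\varepsilon\tau)^{-2}$.

We prove the following results, with constants that depend on the manifold and the cost.

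- **Rank $m$ on surfaces (Theorem 8).** Let $c=d^p$, $p\ge2$, on a closed smooth or polyhedral surface, and let $\varepsilon\le1$. Nonnegative factors of rank $\varepsilon^{-1}\tau^{-4/3}$, up to logarithms, give relative accuracy $\tau$ in every entry. On smooth surfaces this holds for all semiconcave costs, and the error with rank $m$ is $O((m^{-1}+\varepsilon^{1/4}m^{-3/4})\ln^{12}m)$.
- **Sparse factors in every dimension (Theorem 10).** On a closed smooth manifold, for every cost $h(d)$ as above, factors with $m$ nonzero entries per row give $|\tilde c-c|\le Am^{-2/D}$ for all $\varepsilon>0$. Storage and work per iteration remain $O(mn)$.
- **Lower bounds (Theorem 11).** The first error bound is optimal for the class of semiconcave costs and small $\varepsilon$, up to logarithms. For $d^2$ itself, its first term is needed on every closed smooth surface when $\varepsilon m$ is small, and the exponent $3/4$ is sharp on the projective plane at fixed $\varepsilon$. The second bound is optimal for $d^p$, $p>1$, as $\varepsilon\to0$.

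Several of our tools are classical. We adapt the scale and shape of each piece to a convex function by means of Macbeath regions [16, 3] and centered sections in the manner of Caffarelli [6]. Our anisotropic features resemble curvelets [7], and the use of random signs to improve a uniform error goes back to Kashin [15]. Sparse factors are related to two-hop labels [9] and hierarchical matrices [11]. The main new step is to *periodize* the features. A centered exponential decays relative to the kernel in every direction, so one periodic feature can serve many locations. On a surface, the remaining choices of shape and slope number only about $1/\varepsilon$.

Section 2 collects the geometric preliminaries. Sections 3 and 4 construct the low-rank and sparse decompositions. Section 5 proves the lower bounds, and section 6 concludes.

## 2. Preliminaries

Unless stated otherwise, $X$ is a closed connected smooth Riemannian manifold of dimension $D$. The letters $C$ and $a$ denote large and small positive constants. They may depend on $X$ and on the regularity constants of the cost, but not on $m,n,\varepsilon,\tau$, or $\delta$.

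### 2.1. Decompositions of the kernel

A *decomposition* is a strictly positive kernel

$$\tilde H(x,y)=\sum_k r_k(x)s_k(y),$$

where the sum is finite and the factors are measurable. Its *rank* is the number of terms. It is *nonnegative* if all $r_k,s_k\ge0$. It is *$m$-sparse* if at each point at most $m$ of the $r_k$, and at most $m$ of the $s_k$, are nonzero. Its *error* is $\sup|\tilde c-c|$, where $\tilde c=-\varepsilon\ln\tilde H$.

Restriction to any $n$ points gives a matrix $\boldsymbol R_1\boldsymbol R_2^t$ with no larger error. If the decomposition has rank $m$ or is $m$-sparse, one Bregman iteration with this matrix takes $O(mn)$ operations. The following standard fact explains which errors are useful.

**Proposition 1.** *If two cost matrices differ entrywise by at most $\delta$, their regularized transport values differ by at most $\delta$, and their optimal plans satisfy $\|\pi-\tilde\pi\|_1\le\delta/\varepsilon$.*

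*Proof.* The two objectives differ by at most $\delta$ on every plan. By the optimality conditions, $\varepsilon\ln(\pi/\tilde\pi)$ equals $\tilde c-c$ plus a function of $x$ and a function of $y$. Integrating against $\pi-\tilde\pi$ and using Pinsker's inequality gives

$$\varepsilon\|\pi-\tilde\pi\|_1^2\le\varepsilon\,\mathrm{KL}(\pi|\tilde\pi)+\varepsilon\,\mathrm{KL}(\tilde\pi|\pi)\le\delta\|\pi-\tilde\pi\|_1.\qquad∎$$

### 2.2. Regularity of the cost

Let $\iota$ be the injectivity radius. Fix finitely many smooth embeddings of $[0,1]^D$ in $X$ whose images have diameter at most $\iota/10$ and whose interiors cover $X$. Fix also a Borel partition of $X$ subordinate to these charts. It suffices to construct decompositions chart by chart, restrict the factors to the parts of the partition, and add the results.

On a product of two charts write $w=(x,y)$. We call $c$ *semiconcave*, with constant $\Lambda$, if on each such product it is $\Lambda$-Lipschitz and $c-\Lambda|w|^2$ is concave. We call $c$ *DC* if on each such product it is a difference of two Lipschitz convex functions.

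**Lemma 2.** *The cost $d^p$ is semiconcave for $p\ge2$. The cost $h(d)$ is DC for every convex increasing $h:[0,\infty)\to\mathbb R$.*

*Proof.* Fix an integer $N\ge2$ with $\operatorname{diam}X/N<\iota/2$. We have $d(x,y)^2\le N\sum_{i=1}^N d(z_{i-1},z_i)^2$ when $z_0=x$ and $z_N=y$, with equality for equally spaced points on a minimizing geodesic. Freezing the intermediate points gives, at each $(x,y)$, a local upper support function with uniformly bounded Hessian. Hence $d^2$ is semiconcave. On a product of charts at distance at least $\iota/10$, every positive power of $d$ is a smooth increasing function of $d^2$, and so is semiconcave.

On the other products, $d=|\Xi(x,y)|$, where the smooth map $\Xi$ gives the components of $\exp_x^{-1}y$ in an orthonormal frame. There $d^p$ is $C^2$ for $p\ge2$. Also $d=\max_{|e|\le1}e\cdot\Xi$, so $d+C|w|^2$ is convex.

In both cases $d=G_1-G_2$ with $G_1,G_2$ convex and Lipschitz. On $[0,\operatorname{diam}X]$ we can write $h(t)=\sup_{0\le s\le s_0}(st-h^*(s))$, where $s_0=h'_+(\operatorname{diam}X)$. As in [12],

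$$h(d)+s_0G_2=\sup_{0\le s\le s_0}\big(sG_1+(s_0-s)G_2-h^*(s)\big)$$

is convex and Lipschitz. ∎

### 2.3. Norms adapted to a convex function

Call $F:\mathbb R^N\to\mathbb R$ *admissible* if $F=F_0+|w|^2/2$ with $F_0$ convex and $K$-Lipschitz. Constants below may depend on $K$ and $N$. A Lipschitz convex function on a cube extends to $\mathbb R^N$ with the same Lipschitz constant, and we use such extensions without comment.

For $0<\delta\le1$ put

$$\Sigma_w=\{v:F(w+v)+F(w-v)-2F(w)\le\delta\}.$$

This symmetric convex body is the unit ball of a norm $\|\cdot\|_w$. The second difference lies between $|v|^2$ and $2K|v|+|v|^2$, so

$$\frac{\delta}{2K+1}\|v\|_w\le|v|\le\sqrt\delta\,\|v\|_w.\tag{2}$$

**Lemma 3.** *Let $\beta=1/(2N+2)$.*

(a) *If $\|w'-w\|_w\le1/4$, then $\frac15\|\cdot\|_w\le\|\cdot\|_{w'}\le4\|\cdot\|_w$.*

(b) *For every $w$ there is a slope $\zeta_w$, with $|\zeta_w|\le K+|w|+2$, such that $g(v)=F(w+v)-F(w)-\zeta_w\cdot v$ satisfies*

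$$g(v)\ge\beta\delta\|v\|_w-\delta\quad(v\in\mathbb R^N),\qquad g(v)\le2\delta\quad(v\in\Sigma_w).\tag{3}$$

*Proof.* Subtracting an affine function does not change the norms. Subtract a supporting one at $w$, so that $F\ge0=F(w)$. Convexity then gives $F(w+v)\le\delta\|v\|_w$ for $v\in\Sigma_w$.

(a) Write $w'=w+u$. If $\|v\|_w\le1/4$, then $F(w'\pm v)\le\delta/2$, so $v\in\Sigma_{w'}$. Conversely, if $v\in\Sigma_{w'}$, then $F(w'+v)+F(w'-v)\le3\delta/2$. Since

$$w\pm v/5=\tfrac15(w'\pm v)+\tfrac45(w-u/4),$$

we obtain $F(w+v/5)+F(w-v/5)\le\frac3{10}\delta+\frac1{10}\delta$. Thus $v/5\in\Sigma_w$.

(b) Consider the $\delta$-subdifferential

$$P=\{\zeta:F(w+v)\ge F(w)+\zeta\cdot v-\delta\text{ for all }v\}.$$

It is compact and convex, with support function $\sigma(v)=\inf_{t>0}(F(w+tv)-F(w)+\delta)/t$; see [17, section 23]. Let $\|v\|_w=1$. One of $F(w\pm v)$ is at least $\delta/2$, say $F(w+v)$. Treating $t\le1$ and $t\ge1$ separately gives $\sigma(v)\ge\delta/2$, while $\sigma(-v)\ge0$. Hence $\sigma(v)+\sigma(-v)\ge\frac\delta2\|v\|_w$ for all $v$. This width bound is unaffected by the normalization, which we now undo.

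Let $\zeta_w$ be the centroid of $P$. The distance from the centroid of a convex body to a supporting hyperplane is at least $1/(N+1)$ times the corresponding width [5]. Therefore

$$g(v)+\delta\ge\sigma(v)-\zeta_w\cdot v\ge\beta\delta\|v\|_w.$$

For $v\in\Sigma_w$ we have $g(v)\le\delta-g(-v)\le2\delta$. The bound on $\zeta_w$ follows by testing the definition of $P$ with unit vectors. ∎

Let $|\cdot|_w$ denote either $\|\cdot\|_w$ or, on a product space, the norm

$$|(u,v)|_w=\max(\|(u,0)\|_w,\|(0,v)\|_w).\tag{4}$$

Write $M(w,t)=\{w':|w'-w|_w\le t\}$. Since $\|\cdot\|_w\le2|\cdot|_w$, Lemma 3(a) gives $\frac15|\cdot|_w\le|\cdot|_{w'}\le4|\cdot|_w$ for $w'\in M(w,1/8)$. The next lemma is the usual covering argument for slowly varying norms [14, section 1.4].

**Lemma 4.** *Let $\Omega$ be a fixed cube and $0<\theta\le1/8$. There are at most $C(\theta)\delta^{-N}$ points $w_k\in\Omega$ such that the sets $M(w_k,\theta)$ cover $\Omega$, and each $M(w_k,1/8)$ meets at most $C(\theta)$ others. The norms of two such intersecting sets agree within a factor $20$.*

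*Proof.* Choose each $w_k$ outside the preceding sets $M(w_j,\theta)$. By (2) the points are $a\theta\delta$-separated, which bounds their number. If two sets $M(w_j,1/8)$ and $M(w_k,1/8)$ meet, compare both norms with the norm at a common point. It follows that, in the norm $|\cdot|_{w_k}$, the centers of all neighbors of $k$ lie within distance $3$ of $w_k$ and are $\theta/20$-separated. A volume count bounds their number. ∎

## 3. Low-rank decomposition of the kernel

### 3.1. The landmark approximation

We first record the rate achieved by the construction of [20] itself. For a set $Z_m$ of $m$ points and $c=d^p$, its cost is

$$c^{Z_m,\varepsilon}(x,y)=-\varepsilon\ln\sum_{z\in Z_m}e^{-\Psi(z)/\varepsilon},\qquad\Psi(z)=2^{p-1}\big(d(x,z)^p+d(z,y)^p\big).$$

**Proposition 5.** *Let $p\ge1$, and let $Z_m$ have covering radius $\lambda\le Cm^{-1/D}$ in $X$. Then*

$$c-\varepsilon\ln m\le c^{Z_m,\varepsilon}\le c+Cm^{-\min(p,2)/D}.$$

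*Proof.* The minimum of $\Psi$ is $c(x,y)$, attained at a midpoint $z_*$. This gives the left inequality. For the right one we may assume that $\lambda$ is small. Choose a chart containing a fixed ball around $z_*$, and a landmark $z_*+v$ with $|v|\le C\lambda$. Since $\Psi(z_*-v)\ge\Psi(z_*)$, it suffices to bound the second difference of $\Psi$ at $z_*$ with step $v$.

For $p\ge2$ it is at most $C\lambda^2$, by Lemma 2. For $p<2$, replace $d^p$ by $(d^2+\lambda^2)^{p/2}$, which changes it by at most $\lambda^p$. This is a concave increasing function of $d^2$ with slope at most $\lambda^{p-2}$. The second difference is therefore at most $C\lambda^p$. ∎

In the rest of this section we remove the term $\varepsilon\ln m$ when $D=2$.

### 3.2. Construction of a local dictionary

**Lemma 6.** *Fix $C_0\ge1$. Let $0<\tau\le1$, and let $L\ge\ln(1/\tau)$ be sufficiently large in terms of $C_0$. Let $\mathcal G$ be a family of at most $e^{3L}$ functions $\Phi$ on $[-2,2]^2$ that take values in $[1/C_0,C_0]$, are $C_0$-Lipschitz, and have $\Phi+C_0|u|^2$ convex. There are $O(\tau^{-4/3}L^7)$ nonnegative functions whose nonnegative combinations approximate every $\Phi\in\mathcal G$ uniformly within $\tau$.*

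*Proof.* Let $I_j$ be bilinear interpolation on the grid with $2^j$ intervals per side, so that $|\Phi-I_j\Phi|\le C2^{-j}$. Write

$$I_j\Phi-I_{j-1}\Phi=\sum_\nu e_\nu N_\nu,$$

where $\nu$ runs over the new nodes of level $j$ and $N_\nu$ are their hat functions. Each $e_\nu$ is a combination of at most two second differences of $\Phi$ along grid rows, columns, or diagonals.

For a Lipschitz convex function these differences are nonnegative, and their sum along one line telescopes to $O(2^{-j})$. There are $O(2^j)$ lines, and $\Phi$ is a difference of two such functions. At level $j$ we therefore have $\max|e_\nu|\le C2^{-j}$ and $\sum|e_\nu|\le C$, hence $\sum e_\nu^2\le C2^{-j}$.

Let $T=4^J$ be the least power of $4$ exceeding $\tau^{-4/3}L^7$, so $J\le CL$. Collect the coefficients of levels $J<j\le2J$ in a vector $e$. It has $O(T^2)$ entries, and

$$\|e\|_2\le CT^{-1/4},\qquad\sum_\nu N_\nu\le J.$$

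Choose independent random signs $s_{t\nu}$, $1\le t\le T$, and set $\alpha_t=T^{-1}\sum_\nu s_{t\nu}e_\nu$. Then $\alpha_t$ and $\sum_t\alpha_ts_{t\nu}-e_\nu$ are sums of independent signs, with variances at most $\|e\|_2^2/T^2$ and $\|e\|_2^2/T$. By Hoeffding's inequality and a union bound over $e^{O(L)}$ events, one choice of signs gives, for all $\Phi$, $t$, and $\nu$,

$$|\alpha_t|\le C\sqrt L\,T^{-5/4},\qquad\Big|\sum_t\alpha_ts_{t\nu}-e_\nu\Big|\le C\sqrt L\,T^{-3/4}.$$

Put $\sigma_t=\sum_\nu s_{t\nu}N_\nu$, so $|\sigma_t|\le J$. The function $I_J\Phi+\sum_t\alpha_t\sigma_t$ is within $CL^{3/2}T^{-3/4}\le\tau$ of $\Phi$. It equals

$$I_J\Big(\Phi-J\sum_t|\alpha_t|\Big)+\sum_t|\alpha_t|\big(J+\operatorname{sgn}(\alpha_t)\sigma_t\big).$$

Finally, $J\sum_t|\alpha_t|\le CL^{3/2}T^{-1/4}\le CL^{-1/4}\le1/C_0$. The displayed function is thus a nonnegative combination of the hat functions of level $J$ and the functions $J\pm\sigma_t$. ∎

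### 3.3. Construction of the decomposition

**Proposition 7.** *Let $\mathcal F$ be a finite family of admissible functions on $\mathbb R^2$ with a common constant $K$. Let $0<\varepsilon,\tau\le1$, and put $L=L_0+\ln(|\mathcal F|/(\varepsilon\tau))$ with $L_0=L_0(K)$ large. There are at most $C\varepsilon^{-1}\tau^{-4/3}L^{10}$ nonnegative functions such that each $f\in\mathcal F$ has a nonnegative combination $E_f$ of them with*

$$|E_f-e^{f/\varepsilon}|\le C\tau e^{f/\varepsilon}\quad\text{on }[0,1]^2.$$

*Proof.* We use the norms of section 2.3 with $\delta=\varepsilon$.

*Step 1: shapes and slopes.* Let $\mathcal B$ consist of the matrices

$$B=\operatorname{diag}(1/\rho_1,1/\rho_2)\,O,$$

where $\rho_1,\rho_2$ are powers of two with $a\varepsilon\le\rho_1\le\rho_2\le\sqrt\varepsilon$, and $O$ is a rotation by an angle in $(\rho_1/\rho_2)\mathbb Z\cap[0,2\pi]$. For each $f$ and $w$ there is $B\in\mathcal B$ with

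$$500\|v\|_w\le|Bv|_\infty\le C_1\|v\|_w,\tag{5}$$

where $C_1$ is an absolute constant. To find it, take the John ellipse of $\Sigma_w$, whose axes are controlled by (2), shrink it by a fixed factor, and round its axes and direction. A change of angle by at most $\rho_1/\rho_2$ changes $|Bv|_\infty$ only by a bounded factor.

Put $\gamma=\beta/(2C_1)$. Round $\zeta_w$ to the lattice $\gamma\varepsilon B^t\mathbb Z^2$, coordinate by coordinate in the lattice basis. The result $\zeta$ satisfies

$$|(\zeta-\zeta_w)\cdot v|\le\gamma\varepsilon|Bv|_\infty\le\tfrac12\beta\varepsilon\|v\|_w.\tag{6}$$

For $w\in[-1,2]^2$ the slopes $\zeta_w$ are bounded. For given $\rho_1,\rho_2$ there are $O(\rho_2/\rho_1)$ rotations, and for each there are $O(\rho_1\rho_2/\varepsilon^2)$ possible rounded slopes. The number of pairs $(B,\zeta)$ that can occur, over all $f$, is therefore at most

$$C\sum_{\rho_1\le\rho_2}\frac{\rho_2^2}{\varepsilon^2}\le\frac{CL}{\varepsilon}.\tag{7}$$

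*Step 2: localization.* Fix $f$. Apply Lemma 4 to the norms $\|\cdot\|_w$, with $\Omega=[-1,2]^2$ and $\theta=1/(2C_1)$. This gives $O(\varepsilon^{-2})$ centers $w_k$. Let $(B_k,\zeta_k)$ be their pairs from Step 1, and set

$$\ell_k(y)=f(w_k)+\zeta_k\cdot(y-w_k),\qquad g_k=(f-\ell_k)/\varepsilon.$$

By (3) and (6),

$$g_k(y)\ge\tfrac12\beta\|y-w_k\|_{w_k}-1\ \text{ for all }y,\qquad g_k\le3\ \text{ on }w_k+\Sigma_{w_k}.\tag{8}$$

Let $j_k\in\mathbb Z^2$ be nearest to $B_kw_k$, and introduce the coordinate $u_k(y)=B_ky-j_k$. Write $Q_k=\{|u_k|_\infty\le2\}$ and $Q_k'=\{|u_k|_\infty\le3\}$. By (5), $Q_k'\subset M(w_k,0.007)$.

Fix a smooth function $\omega$ with $0\le\omega\le1$, equal to $1$ on $[-1,1]^2$ and supported in $[-2,2]^2$. Then $\omega_k=\omega\circ u_k$ is supported in $Q_k$ and equals $1$ on $M(w_k,\theta)$. On $\Omega$ define

$$G=\sum_k\omega_ke^{\ell_k/\varepsilon},\qquad\Phi=e^{f/\varepsilon}/G.$$

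Since $1/\Phi=\sum_k\omega_ke^{-g_k}$, Lemma 4 and (8) give $a\le\Phi\le C$ on $\Omega$.

Call $k$ *active* if $Q_k$ meets $[0,1]^2$. In that case $Q_k\subset\Omega$, by (2). We claim that $\Phi|_{Q_k}$, in the coordinate $u_k$, satisfies the regularity hypotheses of Lemma 6 with a uniform constant. We have

$$\ln\Phi=g_k-\ln\sum_i\omega_ie^{g_k-g_i},$$

where only the boundedly many $i$ with $Q_i\cap Q_k\ne\emptyset$ contribute. For these $i$ the norms agree within a factor $20$. Hence $B_iB_k^{-1}$ is bounded and $Q_k'\subset w_i+\Sigma_{w_i}$, so $|g_i|\le3$ on $Q_k'$.

It follows that the convex function $g_k$ is uniformly Lipschitz on $Q_k$. Each $g_k-g_i$ is affine and bounded there, and each $\omega_i$ is bounded in $C^2$. The sum under the logarithm is thus bounded in $C^2$, and it is bounded below because it equals $e^{g_k}/\Phi$. So $\ln\Phi$ is bounded, Lipschitz, and semiconvex, and the same holds for $\Phi$. This proves the claim.

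Apply Lemma 6 to these functions, for all $f\in\mathcal F$ and all active $k$ at once. We obtain a common list of $O(\tau^{-4/3}L^7)$ functions $\phi_t\ge0$ and coefficients $b_{kt}\ge0$ with

$$\Big|\Phi-\sum_tb_{kt}\,\phi_t\circ u_k\Big|\le\tau\quad\text{on }Q_k.\tag{9}$$

*Step 3: periodization.* Let $R\ge10$ be an integer. Extend $\omega\phi_t$ by zero and put

$$\psi_t(u)=\sum_{q\in\mathbb Z^2}(\omega\phi_t)(u-Rq),\qquad E_f(y)=\sum_{k\text{ active}}e^{\ell_k(y)/\varepsilon}\sum_tb_{kt}\,\psi_t(u_k(y)).$$

On $[0,1]^2$, by (9), the terms with $q=0$ add up to

$$G\,(\Phi+O(\tau))=(1+O(\tau))\,e^{f/\varepsilon}.$$

For given $k$ and $y$, at most one $q\ne0$ contributes, and its contribution is at most $Ce^{\ell_k(y)/\varepsilon}$. When it does contribute, $|B_k(y-w_k)|_\infty\ge R-3$, so (5) and (8) give

$$e^{\ell_k(y)/\varepsilon}\le e^{1-\gamma(R-3)}e^{f(y)/\varepsilon}.$$

All these terms together are at most $C\varepsilon^{-2}e^{-\gamma R}e^{f/\varepsilon}$. This is at most $\tau e^{f/\varepsilon}$ for a suitable $R=O(L)$.

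Finally, $E_f$ is a nonnegative combination of the functions

$$y\mapsto e^{\zeta\cdot y/\varepsilon}\,\psi_t(By-j),\qquad j\in\{0,\dots,R-1\}^2.$$

This list is the same for all $f\in\mathcal F$. By (7) its length is at most $C(L/\varepsilon)\,R^2\,\tau^{-4/3}L^7$. ∎

### 3.4. Approximation bounds

**Theorem 8.** *Let $X$ be a closed smooth surface, let $c$ be semiconcave, for example $c=d^p$ with $p\ge2$, and let $0<\varepsilon\le1$.*

(a) *For every $0<\tau\le1$ there is a nonnegative decomposition with error at most $\tau\varepsilon$ and rank at most*

$$C\,\varepsilon^{-1}\tau^{-4/3}\ln^{11}\frac{2}{\varepsilon\tau}.$$

*The same holds for $c=d^p$, $p\ge2$, on a closed polyhedral surface.*

(b) *For every $m\ge2$ there is a nonnegative decomposition of rank at most $m$ with*

$$|\tilde c-c|\le C\big(m^{-1}+\varepsilon^{1/4}m^{-3/4}\big)\ln^{12}m.\tag{10}$$

*Proof.* (a) Replace $x$ by a nearest point of an $\varepsilon\tau$-net with $O((\varepsilon\tau)^{-2})$ points. This changes $c$ by $O(\varepsilon\tau)$. In a chart for $y$, each function

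$$f_x(y)=(\Lambda+\tfrac12)|y|^2-c(x,y)$$

has an admissible extension, and

$$e^{-c(x,y)/\varepsilon}=e^{f_x(y)/\varepsilon}\,e^{-(\Lambda+1/2)|y|^2/\varepsilon}.$$

Apply Proposition 7 to the family $\{f_x\}$ indexed by the net. Take its coefficients as the factors $r_k(x)$, and absorb the last exponential in the factors $s_k(y)$. The relative error is $O(\tau)$. Replacing $\tau$ by a small constant multiple gives the claim.

Now let $X$ be polyhedral, so that it is flat away from finitely many vertices. Fix a small $s_0$. For each dyadic $s\le s_0$, cover the points whose distance from the vertices lies in $[s,2s]$ by $O(1)$ flat squares of side $as$. We may assume that every point of these squares is the center of a flat disc of radius $as$. The points at distance at least $s_0$ from the vertices are covered in the same way, with $s=s_0$.

For $y_0$ in such a square, choose $z$ on a minimizing geodesic from $y_0$ to $x$, at distance $\min(d(x,y_0),as/2)$ from $y_0$. Then $(d(x,z)+|y-z|)^p$ is an upper support function for $c(x,\cdot)$ at $y_0$, with Hessian at most $C/s$ there. After the square is scaled to unit size, $c(x,\cdot)$ is semiconcave with constant $Cs$.

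Put $t=\max(s,\varepsilon)$ and apply the preceding argument to $c/t$ with parameter $\varepsilon/t$, keeping the same net in $x$. The rank on this square is at most $C(t/\varepsilon)\tau^{-4/3}\ln^{10}(2/(\varepsilon\tau))$. Sum over the dyadic $s$ between $a\varepsilon\tau$ and $s_0$. On the remaining small disc around a vertex $v$, the single term $e^{-c(x,v)/\varepsilon}$ is accurate enough.

(b) We may assume that $m$ is large. Let $C_2$ be a large constant. If $\varepsilon m>C_2\ln^{11}m$, use (a) with

$$\tau=\big(C_2\ln^{11}m/(\varepsilon m)\big)^{3/4}.$$

Then $\varepsilon,\tau\ge1/m$, so the rank is at most $m$, and the error $\varepsilon\tau$ satisfies (10).

Otherwise use the max-plus approximation of [1]. Let $f_x^*$ be the Legendre transform of $f_x$. If $\zeta_0$ is a subgradient of $f_x$ at $y$, strong convexity gives

$$f_x(y)-\tfrac12|\zeta-\zeta_0|^2\le\zeta\cdot y-f_x^*(\zeta)\le f_x(y).$$

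In each chart, sum $e^{(\zeta\cdot y-f_x^*(\zeta))/\varepsilon}$ over a bounded grid of slopes with spacing $Cm^{-1/2}$. The total rank is at most $m$, and the error is at most $C/m+\varepsilon\ln m\le Cm^{-1}\ln^{12}m$. ∎

## 4. Sparse decomposition of the kernel

The work in a Bregman iteration depends only on the number of nonzero entries of the factors. We now use this freedom to treat all dimensions and all the costs $h(d)$ of [20]. Each pair of points will be served by exactly one term, so no smoothing error arises.

### 4.1. Counting the adapted regions

The following estimate is a version, for functions, of the packing bound for Macbeath regions in [3].

**Lemma 9.** *Let $f$ be admissible on $\mathbb R^D$ and let $0<\theta\le1$. Suppose $y_k\in[0,1]^D$, and no point lies in more than $C_0$ of the sets $y_k+\theta\Sigma_{y_k}$. Then there are at most $C(\theta,C_0)\,\delta^{-D/2}$ indices $k$.*

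*Proof.* The slopes $\zeta_{y_k}$ are bounded. Divide the indices into $O(\delta^{-D/2})$ groups, in each of which the slopes are within $\beta\sqrt\delta/2$ of one vector $\zeta$. Fix a group and put $\phi(y)=f(y)-\zeta\cdot y$. By (2) and (3),

$$\phi(y_k+v)-\phi(y_k)\ge\tfrac12\beta\delta\|v\|_{y_k}-\delta$$

for all $v$, and the left side is at most $3\delta$ on $\Sigma_{y_k}$. In particular $\phi(y_k)\le\min\phi+\delta$. The set $S=\{\phi\le\min\phi+4\delta\}$ therefore satisfies

$$y_k+\Sigma_{y_k}\subset S\subset y_k+(10/\beta)\Sigma_{y_k}.$$

Each set $y_k+\theta\Sigma_{y_k}$ in the group thus occupies at least the fraction $(\theta\beta/10)^D$ of $S$. The group has at most $C_0(10/(\theta\beta))^D$ members. ∎

### 4.2. Approximation bounds

**Theorem 10.** *Let $X$ be a closed smooth manifold of dimension $D$, and let $c$ be DC, for example $c=h(d)$ with $h$ convex and increasing. For every $m\ge1$ there are a finite partition of $X\times X$ into Borel sets $U_k\times V_k$ and points $x_k,y_k$ such that:*

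1. *each point of $X$ belongs to at most $m$ of the $U_k$ and at most $m$ of the $V_k$;*
2. *the cost defined on $U_k\times V_k$ by $\tilde c(x,y)=c(x,y_k)+c(x_k,y)-c(x_k,y_k)$ satisfies*

$$|\tilde c-c|\le A\,m^{-2/D},\tag{11}$$

*where $A$ depends only on $X$ and $c$. Consequently, for every $\varepsilon>0$, the kernel $e^{-\tilde c/\varepsilon}$ is a nonnegative $m$-sparse decomposition with error at most $Am^{-2/D}$.*

*Proof.* On a product of charts write $c=F_1-F_2$, with $F_1,F_2$ convex and Lipschitz. The function $F=F_1+F_2+|w|^2/2$ is admissible on $\mathbb R^{2D}$. Apply Lemma 4 to the norms (4), with $\Omega=[0,1]^{2D}$ and $\theta=1/16$. Each set $M_k=M(w_k,1/16)$ is a product $U_k'\times V_k'$. Write $w_k=(x_k,y_k)$.

*Accuracy.* We have $M_k\subset w_k+\Sigma_{w_k}$. The excess of $F_i$ over a supporting affine function at $w_k$ is at most the second difference of $F_i$, so on $M_k$ it lies in $[0,\delta]$. Thus $c$ is within $\delta$ of an affine function on $M_k\cap\Omega$. An affine function is a sum of a function of $x$ and a function of $y$. Hence

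$$|c(x,y)-c(x,y_k)-c(x_k,y)+c(x_k,y_k)|\le4\delta\quad\text{on }M_k\cap\Omega.$$

*Sparsity.* Fix $x$, and consider the indices $k$ with $x\in U_k'$. The function $f=F(x,\cdot)$ is admissible on $\mathbb R^D$. Its norm at $y_k$ is $v\mapsto\|(0,v)\|_{(x,y_k)}$. Since $(x,y_k)\in M_k$, this is at least $\frac15\|(0,v)\|_{w_k}$. Writing $\Sigma^f$ for the bodies of $f$, we obtain

$$\{x\}\times\big(y_k+\tfrac1{80}\Sigma^f_{y_k}\big)\subset M_k.$$

The sets $M_k$ have bounded overlap, so Lemma 9 shows that $x$ belongs to $O(\delta^{-D/2})$ of the $U_k'$. The same argument applies to the $V_k'$.

*Disjointness.* Replace $M_k$ by $M_k\setminus\bigcup_{j<k}M_j$. Only boundedly many $M_j$ meet $M_k$. Split $U_k'$ according to membership in the corresponding sets $U_j'$. Over each resulting piece, the remaining set of points $y$ does not depend on $x$. The difference is therefore a disjoint union of boundedly many products, and the sparsity grows by a bounded factor.

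Intersect these products with the fixed partition of $X\times X$ by charts, and take $\delta=Cm^{-2/D}$. If this exceeds $1$, then $m$ is bounded and the single block $X\times X$ suffices. The factors are

$$r_k(x)=\mathbf 1_{U_k}(x)\,e^{-c(x,y_k)/\varepsilon},\qquad s_k(y)=\mathbf 1_{V_k}(y)\,e^{-(c(x_k,y)-c(x_k,y_k))/\varepsilon}.\qquad∎$$

*Remark.* The proof also applies to $X=[0,1]^D$ and $c=h(\|x-y\|)$ for any norm, since this cost is convex and Lipschitz. This includes the $L_1$ cost on images considered in [20].

## 5. Comparison with arbitrary decompositions

Parts (a), (c), and (d) below allow factors of either sign. They therefore apply to Nyström approximations and truncated singular value decompositions as well.

**Theorem 11.** *Let $\delta$ be the error of a decomposition on $X\times X$.*

(a) *If $c=d^p$, $p\ge1$, and the rank is at most $m$, then $\delta+\varepsilon\ge a\,m^{-\min(p,2)/D}$.*

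(b) *If $c=d^p$, $p>1$, and the decomposition is nonnegative and $m$-sparse, then $\delta+\varepsilon\ge a\,m^{-2/D}$.*

(c) *On the torus $\mathbb R^2/\mathbb Z^2$, for each $0<\varepsilon\le10^{-4}$, there is a semiconcave cost, with constant independent of $\varepsilon$, such that for all $m\ge1$ every decomposition of rank at most $m$ has $\delta\ge a(m^{-1}+\varepsilon^{1/4}m^{-3/4})$.*

(d) *On the round projective plane with $c=d^2$, every decomposition of rank at most $m$ has $\delta\ge a(\varepsilon)\,m^{-3/4}$.*

*Proof.* For (a) and (b), fix $x_0,y_0$ with $0<d(x_0,y_0)<\iota$. Near this pair $c$ is smooth, and $\nabla_xc=-p|\xi|^{p-2}\xi$ with $\xi=\exp_x^{-1}y$. For $p>1$ the mixed Hessian $\partial_x\partial_yc$ is therefore invertible there.

(a) Put $q=\min(p,2)$. In a small coordinate cube around $y_0$, choose a grid of more than $m$ points $y_j$, indexed by integer vectors $j$, with spacing $\rho\ge am^{-1/D}$. We find points $x_i$ and functions $\phi,\psi$ such that $\bar c_{ij}=c(x_i,y_j)-\phi(x_i)-\psi(y_j)$ satisfies

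$$\bar c_{ii}=0,\qquad\bar c_{ij}\ge a_1\rho^q|i-j|^q.$$

For $p\le2$, take $x_i=y_i$ and $\phi=\psi=0$. For $p>2$, let $\psi(y)=c(x_0,y)-|y-y_0|^2$. For $x$ near $x_0$, the function $c(x,\cdot)-\psi$ is uniformly convex on a fixed small ball, with an interior minimizer $T(x)$ and minimum value $\phi(x)$. Invertibility of the mixed Hessian makes $T$ a local diffeomorphism. Take $x_i=T^{-1}(y_i)$.

Multiply the rows and columns of $(\tilde H(x_i,y_j))$ by $e^{\phi(x_i)/\varepsilon}$ and $e^{\psi(y_j)/\varepsilon}$. Suppose that $\delta+\varepsilon\le a_1\rho^q/K$ with $K\ge4$. The ratio of an off-diagonal entry to the diagonal entry in its row is then at most

$$e^{(2\delta-\bar c_{ij})/\varepsilon}\le e^{-K|i-j|/2}.$$

For $K=K(D)$ large, the matrix is strictly diagonally dominant. Its rank exceeds $m$, a contradiction.

(b) Let $\chi\ge0$ be a nonzero smooth cutoff supported near $(x_0,y_0)$. Hörmander's estimate for a smooth real phase with invertible mixed Hessian [13] states that, for real $\mu\ne0$,

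$$\Big|\iint\chi\,e^{i\mu c}\,u(x)v(y)\,dx\,dy\Big|\le C|\mu|^{-D/2}\|u\|_2\|v\|_2.\tag{12}$$

Put $U_k=\{r_k>0\}$, $V_k=\{s_k>0\}$, and $\eta=\delta+\varepsilon$. On $U_k\times V_k$ the function $\Gamma_k=-\varepsilon\ln(r_ks_k)-c+\delta$ is nonnegative. Set it equal to $+\infty$ elsewhere. Since $\varepsilon/\eta\le1$,

$$\sum_ke^{-\Gamma_k/\eta}\ge\Big(\sum_ke^{-\Gamma_k/\varepsilon}\Big)^{\varepsilon/\eta}\ge e^{-2\delta/\eta}\ge e^{-2}.$$

Extend $e^{-t}$ from $[0,\infty)$ to a Schwartz function $\psi$. By modifying it on the negative axis, make its moments of orders $0,\dots,D$ vanish. Then $\int|\hat\psi(\lambda)||\lambda|^{-D/2}d\lambda<\infty$.

Expand $\psi(\Gamma_k/\eta)$ by Fourier inversion. On $U_k\times V_k$, the function $e^{i\lambda\Gamma_k/\eta}$ is $e^{-i\lambda c/\eta}$ times unimodular functions of $x$ and of $y$. So (12) gives

$$\iint\chi\,e^{-\Gamma_k/\eta}\le C\eta^{D/2}\sqrt{|U_k||V_k|}.$$

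Sum over $k$ and use $\sum_k(|U_k|+|V_k|)\le2m\operatorname{Vol}(X)$. We obtain $1\le Cm\eta^{D/2}$.

(c) Define

$$\kappa(u)=\max\big(e^{-2|u|^2},e^{-|u|^2-1}\big),\qquad H(x,y)=\sum_{q\in\mathbb Z^2}\kappa\Big(\frac{x-y+q}{\sqrt\varepsilon}\Big),\qquad c=-\varepsilon\ln H.$$

With $z=x-y$, the function $c-2|z|^2$ is concave, because sums of log-convex functions are log-convex. Since $c$ is also periodic in $z$, it is uniformly Lipschitz. So $c$ is uniformly semiconcave. Moreover $H$ is comparable to $e^{-d^2/\varepsilon}$, which gives $|c-d^2|\le C\varepsilon$ and $\|H\|_2^2\le C\varepsilon$.

The integral operator with kernel $H$ has eigenvalues $\varepsilon\hat\kappa(2\pi\sqrt\varepsilon\,k)$, $k\in\mathbb Z^2$. The distribution $\Delta\kappa$ is $2e^{-2}$ times arclength on the unit circle, plus an integrable function of bounded variation. Hence, with $J_0$ the Bessel function and a constant $a_2>0$,

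$$-|\xi|^2\hat\kappa(\xi)=4\pi e^{-2}J_0(|\xi|)+O(|\xi|^{-1})=a_2|\xi|^{-1/2}\cos(|\xi|-\pi/4)+O(|\xi|^{-1}).$$

Suppose $m\ge1/\varepsilon$. In the variable $k$, the cosine has modulus at least $1/2$ on annuli of width $1/(3\sqrt\varepsilon)>30$, which fill two thirds of each radial period. For $C_3$ large, at least $2m$ lattice points with $C_3\sqrt m\le|k|\le2C_3\sqrt m$ therefore have eigenvalues of modulus at least $a\varepsilon(\varepsilon m)^{-5/4}$. By the Eckart–Young theorem,

$$\|H-\tilde H\|_2^2\ge a\,m\,\varepsilon^2(\varepsilon m)^{-5/2}=a\varepsilon(\varepsilon m)^{-3/2}.$$

Since $|H-\tilde H|\le(e^{\delta/\varepsilon}-1)H$, we get $\delta\ge a\varepsilon(\varepsilon m)^{-3/4}$. This is the larger of the two terms when $m\ge1/\varepsilon$.

If $m<1/\varepsilon$, the bound just proved for rank $\lceil1/\varepsilon\rceil$ gives $\delta\ge a\varepsilon$. Part (a) for $d^2$ gives $\delta+C\varepsilon\ge a/m$. Together they yield $\delta\ge a/m$, which is now the larger term.

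(d) Represent points by unit vectors in $\mathbb R^3$. The kernel is $\kappa(x\cdot y)$, with $\kappa(t)=\exp(-(\arccos|t|)^2/\varepsilon)$. This even function is smooth on $[-1,0]$ and on $[0,1]$, and its derivative has a jump $b\ne0$ at $0$. For even $k$, its eigenvalue on the spherical harmonics of degree $k$ is a fixed multiple of $\int_{-1}^1\kappa P_k$, where $P_k$ is the Legendre polynomial. The multiplicity is $2k+1$.

Applying Legendre's equation twice and integrating by parts gives

$$-k(k+1)\int_{-1}^1\kappa P_k=bP_k(0)+O_\varepsilon(k^{-2}).$$

For even $k\ge2$, $|P_k(0)|\ge ak^{-1/2}$. At least $2m$ eigenvalues therefore have modulus at least $a(\varepsilon)m^{-5/4}$. The argument of (c) gives $\delta\ge a(\varepsilon)m^{-3/4}$. ∎

## 6. Conclusions

For $d^p$ with $p\ge2$ on a closed smooth surface, both terms of (1) can be improved while keeping nonnegative factors of rank $m$. By Proposition 1 and Theorem 8, rank $\varepsilon^{-1}\tau^{-4/3}$, up to logarithms, preserves every entropic transport plan within $\tau$ in $\ell_1$. No assumption on the cut locus is needed. With sparse factors, the smoothing term disappears and the exponent doubles, in every dimension and for every convex increasing function of the distance.

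Three questions remain open here. In dimension at least three, our second-order bound for factors of rank $m$ is Proposition 5, which retains the term $\varepsilon\ln m$, because the count (7) is specific to surfaces. The cost in Theorem 11(c) depends on $\varepsilon$, so a fixed geodesic cost may admit a better bound than (10) in intermediate regimes. Finally, we have not shown that the factors of Theorems 8 and 10 can be built as cheaply as the landmark factors of [20].
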